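# Small Sample Spaces in $\mathcal{NC}$ by Repeated Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karger and Koller gave an $\mathcal{NC}$ construction of a small sample space that imitates $n$ independent random variables, up to a *relative* error $\epsilon$, for a given family of finite automata. We give a short, self-contained proof of their theorem. For $m$ nonnegative functions computed by explicitly given automata, and $1/\epsilon$ polynomially bounded, the sample space has size $O(m\log(2m)/\epsilon^2)$. The original bound, for polynomially many functions, is $mn^{2+o(1)}/\epsilon^2$. The proof uses no lattice approximation and no limited independence. It shrinks a sample space by repeatedly deleting some points and doubling the weights of others. A crude rule for choosing these points already approximates products of nonnegative matrices. Applied to diagonal matrices, that construction supplies a sharp rule.

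## 1 Introduction

A randomized parallel algorithm can be made deterministic if its random choices can be drawn from a short list, since all the entries can be tried at once. The list need only reproduce the probabilities and expectations that occur in the analysis of the algorithm. Often these concern quantities that a finite automaton can compute while reading the choices, such as a parity, a count, or the occurrence of a fixed pattern.

Karger and Koller [KK94, Theorem 4.5] showed that a weighted list of this kind can be built in $\mathcal{NC}$. For $n$ variables and a polynomial number $m$ of constraints, it has $mn^{2+o(1)}/\epsilon^2$ entries and meets each constraint within a factor $1\pm\epsilon$. Because the error is relative, the guarantee is informative even for exponentially unlikely events. Our purpose is to give a simpler proof of this theorem.

### History

Sample spaces tailored to given constraints were studied by Schulman [Sch92] and by Koller and Megiddo [KM93]. The parallel construction of [KK94] treats the two halves of the variables recursively, takes the product of the resulting distributions, and reduces its support. The difficulty lies in the last step, called *approximate basis crashing*. It is done there by importance sampling, derandomized with the lattice approximation algorithm of Motwani, Naor, and Naor [MNN94]. That algorithm in turn rests on a search by conditional expectations through a space of limited independence.

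Mahajan, Ramos, and Subrahmanyam [MRS01] reversed the dependence. They used the recursion with *absolute* error to fool automata that maintain counters, and deduced a lattice approximation algorithm matching the Chernoff bound. Harris [Har19] made this route more efficient, and Chae et al. [CGH+26, Appendix A] give a short recent derivation of weighted discrepancy from finite-state tests. Ghaffari and Grunau [GG24] obtained lattice approximation with nearly linear work, which Giliberti and Harris [GH25] use to fool automata with absolute error.

The simplest complete proof of the relative-error theorem that we can assemble from these works has four layers:

1. Fool automata with absolute error, using limited independence.
2. Discretize weighted sums into counter automata and apply tail bounds, to obtain lattice approximation.
3. Use this to derandomize importance sampling.
4. Analyze the recursion a second time, now with relative error.

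### New results

The proof below has one support reduction procedure and one recursion, each analyzed once. It rests on two observations.

First, relative error is easy to obtain if any polynomial size will do. Support reduction only requires us to attach signs to vectors so that their sum is small. Signs that are good enough come from the fact that one of $v+v'$ and $v-v'$ has squared length at most $\|v\|^2+\|v'\|^2$ (Section 3).

Second, relative errors pass through products of arbitrary nonnegative matrices, whether or not they come from automata (Section 4). The products that appear in the proof of the Chernoff bound are the diagonal case. The crude construction therefore applies to them as they stand, with no counters or rounding, and it yields better signs (Section 5).

Section 6 combines these steps. For $m$ nonnegative automaton-computed functions and polynomially bounded $1/\epsilon$, we obtain size $O(m\log(2m)/\epsilon^2)$, independently of $n$ and of the number of states. This bound could also be reached by combining [KK94] with the lattice approximation of [MRS01] or [GG24]. Our contribution is the proof, which uses no outside result beyond parallel arithmetic.

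Several ingredients are borrowed. The recursion, and the idea of measuring a point by its share of each constraint, are from [KK94]. Using a fooling construction to solve a discrepancy problem is the idea of [MRS01], the closest earlier work. Halving by balanced signs is a standard sparsification method; see [Tal90, CM96], and [GLM19] for a weighted version close to ours. Our first signing rule is a tree-shaped form of the textbook greedy rule [AS16], and signing blocks separately before negating some of them also appears in [GG24]. The products in Section 5 are pessimistic estimators of the kind used in [Rag88].

## 2 Constraints as matrix products

Let $D$ be an alphabet of $r$ letters. We are given probabilities $p_{kb}$, for $1\le k\le n$ and $b\in D$, which define the product distribution $\vartheta(x)=\prod_k p_{kx_k}$ on $D^n$.

A *weighting* $\zeta$ is a nonnegative function, represented by listing its support $S(\zeta)$ and its values there. Its *size* is $|S(\zeta)|$. For a function $F$ with scalar or matrix values, put
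$$\zeta[F]=\sum_x\zeta(x)F(x).$$
If $\zeta[1]=1$, then $\zeta$ is a distribution and $\zeta[F]$ is an expectation. Inequalities between vectors or matrices are entrywise, and $B'\in(1\pm\epsilon)B$ means $(1-\epsilon)B\le B'\le(1+\epsilon)B$. Throughout, $0<\epsilon\le1$.

All input numbers are rationals written in binary. An $\mathcal{NC}$ algorithm is deterministic and uses $\mathrm{polylog}(\ell)$ time and $\mathrm{poly}(\ell)$ processors, where $\ell$ is the input length plus $1/\epsilon$. Thus, as in [KK94], $\epsilon$ may be polynomially small. We use freely that comparisons, quotients, and iterated sums and products of rationals, as well as iterated matrix products, can be computed exactly in $\mathcal{NC}$. Fractions need not be in lowest terms.

**Definition 2.1:** *A weighting $\zeta$* $\epsilon$-fools *a nonnegative function $F$ on $D^n$ if $\zeta[F]\in(1\pm\epsilon)\vartheta[F]$.* ∎

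**Definition 2.2:** *A* regular function *is given by a deterministic finite automaton whose states are labeled with numbers. Its value at $x$ is the label of the state reached on input $x$. It is* nonnegative *if all the labels are.* ∎

**Definition 2.3:** *A* product function *of width $w$ has the form $M(x)=M_1(x_1)\cdots M_n(x_n)$, where the $M_k(b)$ are given nonnegative $w\times w$ matrices.* ∎

One product function captures any family of nonnegative regular functions $F_i$. Take the disjoint union of their automata, and let $M_k(b)$ be its 0/1 transition matrix for the letter $b$. If $q_i$ is the start state for $F_i$, then
$$F_i(x)=\sum_q \mathrm{label}(q)\,M(x)_{q_i,q}. \tag{1}$$
The coefficients are nonnegative, so a weighting that $\epsilon$-fools $M$ also $\epsilon$-fools every $F_i$.

## 3 Support reduction by halving

Suppose that we give some of the points signs $s_j=\pm1$ and multiply their weights by $1+s_j$. The points with negative sign disappear, and each constraint changes by a signed sum. We need signs that keep all these sums small.

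**Definition 3.1:** *Let $Q=Q(m)$. A* $Q$-balancer *is an $\mathcal{NC}$ algorithm for the following task. The input is a number $\delta>0$ and a matrix $U$ with $m$ rows, entries in $[0,\delta]$, and row sums at most $1$. The output is a vector $s$ of signs, one per column, with $\|Us\|_\infty\le\sqrt{Q\delta}$.* ∎

Every row of such a matrix satisfies
$$\sum_j u_{ij}^2\le\delta. \tag{2}$$

**Lemma 3.2:** *There is an $m$-balancer.*

**Proof:** A single column gets the sign $+1$. Otherwise, split the columns into two nearly equal groups and sign both recursively, in parallel. Let $v$ and $v'$ be the two signed sums. If $\langle v,v'\rangle>0$, negate all the signs in the second group. The combined sum then has squared length at most $\|v\|_2^2+\|v'\|_2^2$. By induction and (2),
$$\|Us\|_\infty^2\le\|Us\|_2^2\le\sum_{i,j}u_{ij}^2\le m\delta .$$
The recursion has logarithmic depth. ∎

Now let $A$ be a nonnegative $m\times h$ matrix, with a row for each constraint and a column for each point. Let $y\ge0$ be the vector of weights. The following procedure uses a $Q$-balancer to sign the points whose total share of the constraints is small. It leaves the other points alone.

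> Function `Halve`$(A,y,\epsilon)$
>
> Set $z\leftarrow y$. While $N=|S(z)|$ exceeds $K=512\,mQ/\epsilon^2$:
>
> 1. Put $u_{ij}=a_{ij}z_j/(Az)_i$, or $u_{ij}=0$ if $(Az)_i=0$.
> 2. Let $J=\{j\in S(z):\sum_i u_{ij}\le 2m/N\}$.
> 3. Run the balancer on the columns $J$ of $(u_{ij})$, with $\delta=2m/N$. If fewer than half of the signs $s_j$ are negative, negate them all.
> 4. Set $z_j\leftarrow(1+s_j)z_j$ for all $j\in J$.
>
> Return $z$.

**Theorem 3.3:** *Given a $Q$-balancer and nonnegative $A$ and $y$, `Halve` runs in $\mathcal{NC}$ and returns $z\ge0$ with $Az\in(1\pm\epsilon)Ay$ and $|S(z)|\le512\,mQ/\epsilon^2$.*

**Proof:** In each round the rows of $(u_{ij})$ have sum at most $1$, so the balancer receives a valid input. All the entries together sum to at most $m$, so $|J|\ge N/2$. The round therefore deletes at least $N/4$ points, and there are $O(\log h)$ rounds. A round only deletes or doubles weights, so all numbers keep polynomial length.

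A round multiplies $(Az)_i$ by $1+\sum_{j\in J}u_{ij}s_j$, which is within $\gamma=\sqrt{2mQ/N}$ of $1$. Number the rounds $t=0,1,\dots$ backwards from the last. Round $t$ starts with $N>(4/3)^tK$, so
$$\sum_t\gamma_t\le\frac{\epsilon}{16}\sum_{t\ge0}(3/4)^{t/2}<\frac\epsilon2 .$$
The product of all the multipliers thus lies between $1-\epsilon/2$ and $e^{\epsilon/2}\le1+\epsilon$. ∎

## 4 Fooling products in $\mathcal{NC}$

We now apply the recursion of [KK94] to a product function. For an interval $I\subseteq\{1,\dots,n\}$, let $M_I(x)$ be the ordered product of the $M_k(x_k)$ over $k\in I$. Let $\vartheta_I$ be the distribution of these variables, and put $\eta=\epsilon/(2n)$.

> Function `Build`$(I)$
>
> If $I=\{k\}$, return the weighting $b\mapsto p_{kb}$. Otherwise:
>
> 1. Split $I$ into a left half $I'$ and a right half $I''$. In parallel, compute $\zeta'=$ `Build`$(I')$ and $\zeta''=$ `Build`$(I'')$.
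> 2. Form the product weighting $\varrho(x'x'')=\zeta'(x')\zeta''(x'')$.
> 3. Let $A$ have one column for each $x\in S(\varrho)$, listing the $w^2$ entries of $M_I(x)$.
> 4. Return `Halve`$(A,\varrho,\eta)$, using the balancer of Lemma 3.2.

**Theorem 4.1:** *There is an $\mathcal{NC}$ algorithm that, given $\vartheta$, $\epsilon$, and a product function $M$ of width $w$, constructs a weighting of size $O(r+n^2w^4/\epsilon^2)$ that $\epsilon$-fools $M$.*

**Proof:** We claim that the output $\zeta_I$ of `Build`$(I)$ satisfies
$$(1-\eta)^{|I|-1}\,\vartheta_I[M_I]\;\le\;\zeta_I[M_I]\;\le\;(1+\eta)^{|I|-1}\,\vartheta_I[M_I].$$
For $|I|=1$ we have equality. For larger $I$, distributivity gives
$$\varrho[M_I]=\zeta'[M_{I'}]\;\zeta''[M_{I''}],\qquad \vartheta_I[M_I]=\vartheta_{I'}[M_{I'}]\;\vartheta_{I''}[M_{I''}].$$
Entrywise inequalities between nonnegative matrices can be multiplied. By induction, $\varrho$ therefore satisfies the claim with exponent $|I|-2$. The call to `Halve` contributes one more factor $1\pm\eta$, which proves the claim. For $I=\{1,\dots,n\}$, the error bound follows from $(1-\eta)^n\ge1-\epsilon$ and $(1+\eta)^n\le e^{\epsilon/2}\le1+\epsilon$.

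Theorem 3.3 is applied with $m=Q=w^2$, so every $\zeta_I$ has size at most $\max(r,512w^4/\eta^2)$. Every $\varrho$ has at most the square of that size. Each nonzero weight is $\vartheta_I(x)$ times a power of two whose exponent is at most the total number of halving rounds, so it has polynomial length. Finally, the recursion has depth $\lceil\log_2 n\rceil$. ∎

## 5 Approximate basis crashing

With the balancer of Lemma 3.2, `Halve` leaves a number of points quadratic in $m$. Theorem 4.1, which used only that balancer, provides a better one.

**Lemma 5.1:** *There is a $16L$-balancer, where $L=\lceil\log_2 4m\rceil$.*

**Proof:** If $16L\delta\ge1$, any signs will do, because the row sums are at most $1$. Otherwise, let $\lambda$ be the power of two with $\sqrt{L/\delta}\le\lambda<2\sqrt{L/\delta}$. Then $\lambda\delta<1/2$. For each row $i$ and each $\sigma=\pm1$, define
$$P_{i\sigma}(s)=\prod_j(1+\sigma\lambda u_{ij}s_j).$$
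All the factors are positive, and each $P_{i\sigma}$ has expectation $1$ under independent uniform signs. These $2m$ functions, together with the constant $1$, are the diagonal entries of a product function of diagonal matrices over the alphabet $\{-1,1\}$.

Apply Theorem 4.1 with error $1/3$. It gives a weighting $\zeta$ of polynomial size with $\zeta[1]\ge2/3$ and $\zeta[\sum_{i,\sigma}P_{i\sigma}]\le8m/3$. Hence some $s\in S(\zeta)$ has $\sum_{i,\sigma}P_{i\sigma}(s)\le4m$, and we find one by checking all of $S(\zeta)$ in parallel.

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, inequality (2) gives, for all $i$ and $\sigma$,
$$\sigma\lambda(Us)_i-\lambda^2\delta\;\le\;\ln P_{i\sigma}(s)\;\le\;\ln 4m\;\le\; L .$$
Thus $|(Us)_i|\le L/\lambda+\lambda\delta\le3\sqrt{L\delta}$. ∎

Using this balancer in Theorem 3.3, we obtain:

**Corollary 5.2:** *There is an $\mathcal{NC}$ algorithm that, given a nonnegative matrix $A$ with $m$ rows, a vector $y\ge0$, and $\epsilon$, finds $z\ge0$ with $Az\in(1\pm\epsilon)Ay$ and $|S(z)|=O(m\log(2m)/\epsilon^2)$.*

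This also recovers the basis crashing theorem of Karger and Koller [KK94, Theorem 6.1]. For support $m/\delta$ the relative error is $O(\sqrt{\delta\log 2m})$, where theirs is $\delta^{1/2-o(1)}\sqrt{\log m}$.

## 6 Small distributions for regular functions

It remains to build a weighting of polynomial size and then shrink it once, keeping track of only the $m$ functions of interest.

**Theorem 6.1:** *There is an $\mathcal{NC}$ algorithm that, given a product distribution $\vartheta$, nonnegative regular functions $F_1,\dots,F_m$, and $\epsilon$, constructs a distribution of size $O(m\log(2m)/\epsilon^2)$ that $\epsilon$-fools every $F_i$.*

**Proof:** Add the regular function $F_0=1$, and put $\eta=\epsilon/8$. By (1) and Theorem 4.1, we can construct a weighting $\varrho$ of polynomial size that $\eta$-fools $F_0,\dots,F_m$. Apply Corollary 5.2, with error $\eta$, to the vector $\varrho$ and the matrix with entries $F_i(x)$ for $0\le i\le m$ and $x\in S(\varrho)$. The result is a weighting $z$ of the required size with
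$$(1-\eta)^2\,\vartheta[F_i]\le z[F_i]\le(1+\eta)^2\,\vartheta[F_i]\qquad(0\le i\le m).$$
The case $i=0$ bounds the total weight $z[1]$. So the distribution $\zeta=z/z[1]$ satisfies $c\,\vartheta[F_i]\le\zeta[F_i]\le\vartheta[F_i]/c$, where
$$c=\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge1-4\eta=1-\frac\epsilon2 .$$
Since $1/(1-\epsilon/2)\le1+\epsilon$, the theorem follows. ∎

For $m$ polynomial in $n$, the setting of [KK94], we have $\log 2m=O(\log n)$. The size is then within the bound $mn^{2+o(1)}/\epsilon^2$ of their Theorem 4.5.

Nonnegativity is also a hypothesis of the support reduction from which that theorem is derived [KK94, Corollary 4.4]. Functions with arbitrary labels are handled as they are there, through indicator functions. The indicator of an event $[F_i=v]$ is a nonnegative regular function. Theorem 6.1 therefore preserves the probability of every value of every $F_i$ within a factor $1\pm\epsilon$, when $m$ counts these events. Alternatively, applying it to the positive and negative parts of the $F_i$ preserves each expectation within $\epsilon\,\vartheta[|F_i|]$, with $m$ counting only the functions.

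## 7 Conclusion

Relative error, which earlier came from the most elaborate part of the construction, is available from an elementary signing rule. It then lets the construction improve its own size bound. We have made no attempt to economize on processors, and the polynomial is large; for efficient algorithms, see [GG24, GH25]. Like the original proof, ours satisfies the constraints only approximately, and it does not show that exact basis crashing is in $\mathcal{NC}$.

## References

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[CGH+26] Y. Chae, J. Giliberti, M. T. Hajiaghayi, D. Lee, Y. Lee, S. Park, and C. Yun. Vizing's theorem is in RNC. arXiv:2612.22370, 2026.

[CM96] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21:579–597, 1996.

[GG24] M. Ghaffari and C. Grunau. Work-efficient parallel derandomization II: Optimal concentrations via bootstrapping. In *Proceedings of STOC*, 2024. arXiv:2311.13771.

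[GH25] J. Giliberti and D. G. Harris. Improved parallel derandomization via finite automata with applications. In *Proceedings of ESA*, 2025. arXiv:2411.18028.

[GLM19] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *Proceedings of ICML*, 2019. arXiv:1901.10789.

[Har19] D. G. Harris. Deterministic parallel algorithms for bilinear objective functions. *Algorithmica*, 81:1288–1318, 2019.

[KK94] D. R. Karger and D. Koller. (De)randomized construction of small sample spaces in $\mathcal{NC}$. In *Proceedings of FOCS*, 1994. Journal version in *Journal of Computer and System Sciences*, 55:402–413, 1997. Statement numbers refer to the conference version.

[KM93] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. In *Proceedings of STOC*, pages 268–277, 1993.

[MNN94] R. Motwani, J. Naor, and M. Naor. The probabilistic method yields deterministic parallel algorithms. *Journal of Computer and System Sciences*, 49:478–516, 1994.

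[MRS01] S. Mahajan, E. A. Ramos, and K. V. Subrahmanyam. Solving some discrepancy problems in NC. *Algorithmica*, 29:371–395, 2001.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[Sch92] L. J. Schulman. Sample spaces uniform on neighborhoods. In *Proceedings of STOC*, pages 17–25, 1992.

[Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108:363–369, 1990.
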